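# Approximate Testing of Intersection-Closed Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Romanik proved that a concept class closed under arbitrary intersections is untestable under a continuous distribution if it has infinite testing dimension and a concept of positive probability. We replace this sufficient condition by necessary and sufficient ones. We define two obstructions, *unreachable* sets and *erodible* sets, each of which makes an intersection-closed class untestable. For a fixed distribution they are the only obstructions, provided the class is learnable or is closed under finite unions. For testability under every distribution they are the only obstructions, with no further proviso. For a Borel parametrized class of $F_\sigma$ sets, the latter criterion is free of probabilities: the class must contain no independent sequence, and each concept must be a countable union of finitely generated concepts. In all these cases a testable class has generic test sets.

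## 1 Introduction

A test set for a target concept is a finite set of points such that every concept agreeing with the target on those points is close to it in probability. Romanik [Rom97] developed this model, which is an approximate form of teaching [GK95], and related it to two dimensions. A well-behaved class of finite VC-dimension is testable. In the other direction, she showed in [Rom97, Theorem 6.2] that a class is untestable under a continuous distribution if it is closed under arbitrary intersections, shatters every finite set, and has a concept of positive probability. Neither result applies when the VC-dimension is infinite and the testing dimension is finite, and she asked for an exact characterization. We give such characterizations for the classes in her untestability theorem, the intersection-closed classes.

Intersection-closed classes have been studied through the smallest concept containing a set of positive examples, both in learning [HSW90] and in teaching [Kuh99, GRSZ17]. That work concerns finite VC-dimension, exact identification, or learners with preferences among concepts. Here the dimension may be infinite, and every consistent concept must be close to the target.

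The closest results that allow infinite VC-dimension concern uniform laws of large numbers. Talagrand [Tal87] characterized these laws for a fixed distribution. Van Handel [vH13], building on [BFT78], showed that a separable class obeys one under every distribution exactly when it contains no independent sequence. These results give sufficient conditions for testability, since they make large random samples into test sets. They do not characterize it. Chosen points can succeed where random samples fail (Example 5.1), and a class with no independent sequence can be untestable (Example 4.1).

Section 2 gives the definitions. In Section 3 we show that each of two obstructions implies untestability. The first isolates what Romanik's proof uses, and her theorem is a special case. The second can occur even when every concept has finite test sets. It makes their sizes grow too quickly to be bounded in terms of any representation size.

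In Section 4 we fix the distribution. We prove that an intersection-closed class is generically testable if and only if it is both testable and learnable. We also prove that the two obstructions decide testability for learnable classes and for classes closed under finite unions.

In Section 5 we prove the main result, Theorem 5.1, which characterizes the intersection-closed classes that are testable under every distribution. Section 6 states what remains open.

## 2 Approximate Testing and Hulls

Let $X$ be a measurable space and $P$ a probability distribution on it. A *concept class* $Q$ is a nonempty family of measurable subsets of $X$. The distance between two measurable sets is the probability of their symmetric difference. Two concepts are *consistent* on a finite set $t$ if they have the same intersection with $t$.

**Definition [Rom97].** A finite set $t\subseteq X$ is an *$\epsilon$-test set* for $q\in Q$ if $P(q\triangle r)\le\epsilon$ for every $r\in Q$ consistent with $q$ on $t$. The class is *testable with respect to $P$* if there are positive integer sizes $s_q$ and a positive integer valued function $m$ such that, for each rational $\epsilon\in(0,1)$, each $q\in Q$ has an $\epsilon$-test set with at most $m(s_q,\epsilon)$ points. It is *generically testable* if, for each $\epsilon>0$, one finite set is an $\epsilon$-test set for all concepts.

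In [Rom97] the sizes come from a chosen representation, and the map producing test sets is required to be computable. We allow any assignment of sizes and ask only that the test sets exist. Our untestability results therefore hold in the original model for every representation. Our positive results give generic test sets, so they also do not depend on the representation, but they make no claim of computability.

A finite set is *shattered* if each of its subsets is its intersection with a concept. The *VC-dimension* is the supremum of the $k$ for which some $k$-point set is shattered. The *testing dimension* is the supremum of the $k$ for which all $k$-point sets are shattered.

Benedek and Itai [BI88] proved that a class is learnable with respect to $P$ exactly when it has a finite $\epsilon$-cover for every $\epsilon>0$. We take this property, total boundedness, as the meaning of *learnable*. A generically testable class is learnable [Rom97, Theorem 5.4], since choosing one concept for each realized labeling of a generic test set gives a cover.

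**Definition.** $Q$ is *intersection-closed* if the intersection of every nonempty subfamily of $Q$ belongs to $Q$. If $t$ is a finite subset of some concept, its *hull* $\langle t\rangle$ is the intersection of all concepts containing $t$.

From now on, $Q$ is always intersection-closed.

## 3 Two Sources of Untestability

Positive test points must certify that a tested concept is large enough, and negative test points must certify that it is small enough. We define one obstruction for each task.

**Definition.** Let $A$ be a measurable set with $P(A)>0$.

- $A$ is *unreachable* if there is a concept $q\supseteq A$ such that $P(A\cap\langle t\rangle)=0$ for every finite $t\subseteq q$.
- $A$ is *erodible* if for every $x\in A$ and $\delta>0$ there is a concept $r$ with $x\notin r$ and $P(A\setminus r)<\delta$.

**Lemma 3.1** *Let $t$ be an $\epsilon$-test set for $q$.*

1. *$P(q\setminus\langle t\cap q\rangle)\le\epsilon$.*
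2. *If $q=p\cap\bigcap R$, where $p\in Q$ and $R\subseteq Q$, then some $R'\subseteq R$ with $|R'|\le|t|$ satisfies $P\big((p\cap\bigcap R')\setminus q\big)\le\epsilon$.*

**Proof:** The concept $\langle t\cap q\rangle$ lies between $t\cap q$ and $q$, so it is consistent with $q$ on $t$. For the second part, form $R'$ by choosing, for each $x\in(t\cap p)\setminus q$, a member of $R$ that omits $x$. Then $p\cap\bigcap R'$ is a concept consistent with $q$ on $t$. $\square$

**Lemma 3.2** *There is no unreachable set if and only if, for every $q\in Q$ and $\epsilon>0$, some finite $t\subseteq q$ has $P(q\setminus\langle t\rangle)\le\epsilon$.*

**Proof:** If $q$ witnesses that $A$ is unreachable, then $P(q\setminus\langle t\rangle)\ge P(A)$ for every finite $t\subseteq q$.

Conversely, fix $q$ and let $s$ be the supremum of $P(\langle t\rangle)$ over finite $t\subseteq q$. Choose finite sets $t_1\subseteq t_2\subseteq\cdots\subseteq q$ such that $E=\bigcup_n\langle t_n\rangle$ has probability $s$. Every finite $t\subseteq q$ satisfies
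$$P(\langle t\rangle\cup E)\le\lim_n P(\langle t\cup t_n\rangle)\le s=P(E).$$
Hence $q\setminus E$ is unreachable unless $s=P(q)$. $\square$

**Theorem 3.1** *If there is an unreachable set or an erodible set, then $Q$ is untestable with respect to $P$.*

**Proof:** Assume that $Q$ is testable, with sizes $s_q$ and bound $m$. By Lemmas 3.1(1) and 3.2 there is no unreachable set.

Suppose that $A$ is erodible, and put
$$R(\delta)=\{r\in Q \mid P(A\setminus r)<\delta\}.$$
For each $\delta>0$ this family is nonempty, and its intersection is disjoint from $A$. We construct concepts $q_0\supseteq q_1\supseteq\cdots$ such that the numbers $a_k=P(A\cap q_k)$ satisfy $0<a_k\le a_{k-1}/2$.

Take any $q_0\in R(P(A))$, so that $a_0>0$, and let $\delta_0=1$. Given $q_{k-1}$, choose a rational $\epsilon_k$ and a real $\delta_k$ with
$$0<\epsilon_k<\frac{a_{k-1}}2,\qquad 0<\delta_k\le\delta_{k-1},\qquad m(k,\epsilon_k)\,\delta_k\le\frac{a_{k-1}}2 .$$
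The concept $q_{k-1}\cap\bigcap R(\delta_k)$ is disjoint from $A$ and has an $\epsilon_k$-test set. By Lemma 3.1(2), some finite $R_k\subseteq R(\delta_k)$ satisfies
$$P\Big(A\cap q_{k-1}\cap\bigcap R_k\Big)\le\frac{a_{k-1}}2 .$$
Choose $R_k$ minimal under inclusion with this property, and let $q_k=q_{k-1}\cap\bigcap R_k$. The family $R_k$ is nonempty. Deleting one member raises the displayed probability above $a_{k-1}/2$, and raises it by less than $\delta_k\le a_{k-1}/2$. Thus $a_k>0$, as required.

Now let $q=\bigcap_j q_j$, so that $P(A\cap q)=0$, and let $k=s_q$. The concept $q$ is the intersection of $q_{k-1}$ with the members of $\bigcup_{j\ge k}R_j$, all of which lie in $R(\delta_k)$. By Lemma 3.1(2), intersecting $q_{k-1}$ with at most $m(k,\epsilon_k)$ of these members gives a concept $r$ with $P(r\setminus q)\le\epsilon_k$. But
$$P(r\setminus q)\ge P(A\cap r)\ge a_{k-1}-m(k,\epsilon_k)\delta_k\ge\frac{a_{k-1}}2>\epsilon_k,$$
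a contradiction. $\square$

If the testing dimension is infinite, then $\langle t\rangle=t$ for every finite $t$. Under a continuous distribution, every concept of positive probability is then unreachable. This recovers Theorem 6.2 of [Rom97], and the unreachable half of Theorem 3.1 is essentially her argument. The next example has finite testing dimension.

**Example 3.1** *Class $Q_1$ consists of the closed convex subsets of the plane.*

Its testing dimension is 2. The hull of a finite subset of a closed disc meets the boundary circle in finitely many points. So $Q_1$ is untestable under every continuous distribution that gives some circle positive probability.

## 4 Testability and Learnability under One Distribution

### 4.1 Characterizations

We now prove two converses of Theorem 3.1. The first also says exactly what must be added to learnability to obtain generic testability.

**Theorem 4.1** *For an intersection-closed class $Q$ and a distribution $P$, the following are equivalent.*

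1. *$Q$ is generically testable.*
2. *$Q$ is learnable and testable.*
3. *$Q$ is learnable and has neither an unreachable set nor an erodible set.*

**Proof:** We saw in Section 2 that (1) implies (2), and Theorem 3.1 shows that (2) implies (3). Assume (3) and fix $\eta>0$. The measurable sets modulo null sets form a complete metric space. Since $Q$ is totally bounded, its closure $\overline Q$ in this space is compact.

Let $B$ be a measurable set representing a point of $\overline Q$, and define
$$c_n=\bigcap\{r\in Q\mid P(B\setminus r)<1/n\}.$$
Each of these families is nonempty, so the $c_n$ are concepts, and they increase with $n$. Let $A=B\setminus\bigcup_n c_n$. For every $x\in A$ and every $n$, some concept $r$ omits $x$ and has $P(A\setminus r)\le P(B\setminus r)<1/n$. Since there is no erodible set, $P(A)=0$.

We can therefore choose $n=n(B)\ge1/\eta$ with $P(B\setminus c_n)\le\eta$. By Lemma 3.2 there is a finite $t_B\subseteq c_n$ with $P(c_n\setminus\langle t_B\rangle)\le\eta$.

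Cover $\overline Q$ by finitely many of the open balls with center $B$ and radius $1/n(B)$, and let $t$ be the union of the corresponding sets $t_B$. Suppose $r,r'\in Q$ are consistent on $t$. Take a ball of the cover that contains $r$, with center $B$, and write $n=n(B)$. Then $r\supseteq c_n\supseteq t_B$. By consistency $r'\supseteq t_B$, and so $r'\supseteq\langle t_B\rangle$. It follows that
$$P(r\setminus r')\le P(r\setminus B)+P(B\setminus c_n)+P(c_n\setminus\langle t_B\rangle)\le3\eta .$$
Exchanging $r$ and $r'$ gives $P(r\triangle r')\le6\eta$. Thus $t$ is a generic $6\eta$-test set. $\square$

When the class is also closed under finite unions, learnability need not be assumed. The proof uses weak limits, a standard device in this area (see [Tal87, vH13]).

**Theorem 4.2** *Let $Q$ be intersection-closed and closed under finite unions, and let $P$ be a distribution. Then $Q$ is testable if and only if it has neither an unreachable set nor an erodible set. In that case $Q$ is generically testable and learnable.*

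**Proof:** By Theorems 3.1 and 4.1, it suffices to find an erodible set when $Q$ is not learnable. In that case there are concepts $r_1,r_2,\ldots$ whose pairwise distances are bounded away from zero. Passing to a subsequence, assume that their indicators converge weakly in $L^2(P)$ to a measurable function $g$ with $0\le g\le1$. If $g$ were almost everywhere an indicator, then
$$\|1_{r_n}-g\|_2^2=P(r_n)-2\int_{r_n}g\,dP+\int g\,dP\longrightarrow0,$$
contrary to the choice of the $r_n$. Hence $P(0<g<1)>0$.

Let $E_N=\bigcap_{n\ge N}r_n$. Weak convergence gives $\int_{E_N}g\,dP=P(E_N)$, so $g=1$ almost everywhere on $E_N$. Therefore $A=\{g>0\}\setminus\bigcup_N E_N$ has positive probability.

Fix $x\in A$. The set $S=\{n\mid x\notin r_n\}$ is infinite. For $D=A\setminus\bigcup_{n\in S}r_n$ we have
$$\int_D g\,dP=\lim_{n\in S}P(D\cap r_n)=0,$$
so $P(D)=0$. Given $\delta>0$, a sufficiently large finite union of the concepts $r_n$ with $n\in S$ is therefore a concept $r$ with $x\notin r$ and $P(A\setminus r)<\delta$. So $A$ is erodible. $\square$

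### 4.2 Examples

The first two examples show that neither obstruction can be left out of Theorem 4.1. The third shows that, for one distribution, some hypothesis such as learnability or closure under unions is needed.

**Example 4.1** *Class $Q_2$ consists of $[0,1]$ and its finite subsets, under the uniform distribution.*

This class, which also appears in [HX24, Example 5], is learnable. It has no erodible set, because its only concept of positive probability omits no point. The set $[0,1]$ is unreachable.

For the next example, let $Y=[0,1)\times\{0,1\}^{\mathbb N}$ carry the uniform distribution. For each $k\ge1$ choose $n_k$ so large that, with $\rho_k=\sqrt{2kn_k}$, Hamming balls of radius $2^k\rho_k$ in $\{0,1\}^{n_k}$ have measure at most $2^{-k}$. By the bounded differences inequality [McD89], the $\rho_k$-neighborhood of any set of measure at least $2^{-k}$ in this cube has measure at least $1-2^{-k}$. A *staircase of order $k$* is a set
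$$\bigcup_{i=1}^{2^k}\big[(i-1)2^{-k},\,i2^{-k}\big)\times E_i ,$$
where the $E_i$ are subsets of $\{0,1\}^{n_k}$, viewed as cylinders, and $E_i$ contains the $\rho_k$-neighborhood of $E_{i+1}$ for $i<2^k$. The staircases of order $k$ form a finite family that is closed under unions and contains $\emptyset$. Let $\Theta$ be the compact space of sequences $\theta=(\theta_k)$ in which $\theta_k$ is a staircase of order $k$.

**Example 4.2** *On the disjoint union of $Y$ and $\Theta$, with all probability on $Y$, class $Q_3$ consists of the concepts*
$$q_\theta=\Big(Y\setminus\bigcup_k\theta_k\Big)\cup\{\sigma\in\Theta\mid\sigma_k\supseteq\theta_k\text{ for all }k\},\qquad\theta\in\Theta .$$

**Proposition 4.1** *$Q_3$ is intersection-closed and learnable and has no unreachable set, but it is untestable.*

**Proof:** Intersecting concepts corresponds to taking coordinatewise unions of their parameters. Also $q_\theta=\langle\{\theta\}\rangle$, so no set is unreachable.

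In a staircase of order $k$, let $j$ be the last index for which $E_j$ has measure at least $2^{-k}$, or $0$ if there is none. All earlier $E_i$ have measure at least $1-2^{-k}$. So the staircase is within $2^{1-k}$ of a set of the form $[0,s)\times\{0,1\}^{\mathbb N}$. Hence $\bigcup_{k>K}\theta_k$ is within $2^{1-K}$ of a set of that form. These sets form a totally bounded family, and there are finitely many choices of $\theta_1,\ldots,\theta_K$. Thus $Q_3$ is learnable.

Finally, consider $(u,y)\in Y$ with $u$ in the $j$th interval of order $k$. For $i\le j$ let $E_i$ be the ball of radius $(j-i)\rho_k$ about the first $n_k$ bits of $y$, and for $i>j$ let $E_i=\emptyset$. This staircase contains $(u,y)$ and has probability at most $2^{-k}$. Taking all other staircases empty shows that $Y$ is erodible, and Theorem 3.1 applies. $\square$

**Example 4.3** *Let $X=\prod_{n\ge1}X_n$, where $X_n=\{1,\ldots,2n\}\cup\{\infty\}$, and let $P$ be the product of the uniform distributions on the sets $\{1,\ldots,2n\}$. Class $Q_4$ consists of the boxes $\prod_n H_n$ in which each $H_n$ is either $X_n$ or a subset of $\{1,\ldots,2n\}$ with at most $n$ elements.*

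**Proposition 4.2** *$Q_4$ is intersection-closed and has neither an unreachable set nor an erodible set, but it is untestable.*

**Proof:** Closure under intersections is immediate. Call coordinate $n$ restricted if $H_n\ne X_n$. A box of positive probability has finitely many restricted coordinates. It is the hull of its finitely many points that have $\infty$ in all other coordinates. So no set is unreachable.

Let $P(A)>0$. Approximate $A$ to within $P(A)/8$ by a set $A'$ depending on the first $N$ coordinates. A box $r$ that restricts a later coordinate omits at least half of $A'$, so $P(A\setminus r)>P(A)/4$. Thus only finitely many concepts satisfy $P(A\setminus r)<P(A)/4$. For small $\delta$, those with $P(A\setminus r)<\delta$ together omit only a null subset of $A$. So $A$ is not erodible.

The empty set is a concept. Given a finite set $t$, take $n>|t|$ and restrict only coordinate $n$, to $n$ values not taken there by any point of $t$. The resulting box misses $t$ and has probability $1/2$. Hence $\emptyset$ has no $\epsilon$-test set for $\epsilon<1/2$. $\square$

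## 5 Testability under Every Distribution

In this section $X$ is a Polish space, such as Euclidean space, and concepts and distributions are Borel. When all distributions are considered, the two obstructions account for all untestability. Under mild regularity assumptions they can also be described without probabilities.

### 5.1 The Characterization

**Definition.** Concepts $r_1,r_2,\ldots$ form an *independent sequence* if for every $S\subseteq\mathbb N$ some point belongs to exactly those $r_n$ with $n\in S$. (This is called Boolean $\sigma$-independence in [vH13].) A concept is *countably spanned* if it is the union of countably many hulls of its finite subsets.

**Definition.** $Q$ is *Borel parametrized* if $Q=\{q_\theta\mid\theta\in\Theta\}$ for a Polish space $\Theta$ such that $\{(\theta,x)\mid x\in q_\theta\}$ is Borel.

Recall that an $F_\sigma$ set is a countable union of closed sets. Open, closed, countable and semialgebraic sets are all $F_\sigma$.

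**Theorem 5.1** *For an intersection-closed class $Q$, the following are equivalent.*

*(a) $Q$ is testable with respect to every distribution.*

*(b) $Q$ is generically testable with respect to every distribution.*

*(c) No distribution admits an unreachable set or an erodible set.*

*If $Q$ is Borel parametrized, these are equivalent to*

*(d) $Q$ contains no independent sequence, and no distribution admits an unreachable set.*

*If in addition every concept is $F_\sigma$, they are equivalent to*

*(e) $Q$ contains no independent sequence, and every concept is countably spanned.*

The proof uses the following published results. A Cantor set is a homeomorphic copy of $\{0,1\}^{\mathbb N}$.

**Fact 5.1 [BFT78; vH13, Theorem 1.3].** A countable class of Borel subsets of a Polish space with no independent sequence is totally bounded under every distribution.

The same conclusion follows for uncountable classes, because a failure of total boundedness is witnessed by a countable subclass.

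**Fact 5.2 [Kec95, 18.1 and 21.10].** Let $U,V$ be standard Borel spaces, and let $S\subseteq U\times V$ be Borel with all vertical sections nonempty. Then $S$ contains the graph of a universally measurable function $U\to V$.

**Fact 5.3 [Myc67; Kec95, 19.1].** In each of the following cases there is a Cantor set $K\subseteq A$ such that all pairs of distinct points of $K$ lie in $G$.

1. $A$ is a Borel set of positive probability on which $P$ has no atoms, and $G$ contains almost every pair in $A^2$.
2. $A$ is a Cantor set and $G$ is comeager in $A^2$.

We also use some standard facts from Sections 8, 17 and 21 of [Kec95].

- A Borel function between Polish spaces has a continuous restriction to some comeager set.
- Analytic sets have the Baire property. By the Kuratowski–Ulam theorem, an analytic subset of a product of two Polish spaces is therefore comeager if all its vertical sections are.
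- The distributions on a Polish space $Z$ form a Polish space $M(Z)$ in the weak topology. The finitely supported distributions on any dense subset of $Z$ are dense in $M(Z)$.
- For a Borel parametrized class, the map $(\theta,\mu)\mapsto\mu(q_\theta)$ is Borel.

### 5.2 Erodible Sets and Independent Sequences

**Lemma 5.1** *If $Q$ contains an independent sequence, then some distribution admits an erodible set. If $Q$ is Borel parametrized, the converse also holds.*

**Proof:** Let $r_1,r_2,\ldots$ be independent, and list the closed dyadic subintervals of $[0,1]$ as $J_1,J_2,\ldots$. By independence and Fact 5.2, there is a Lebesgue measurable map $h\colon[0,1]\to X$ such that, for all $y$ and $n$,
$$h(y)\notin r_n\iff y\in J_n .$$
Let $P$ be the image of Lebesgue measure under $h$. Then $P(X\setminus r_n)$ is the length of $J_n$. Let $A$ be the Borel set of points that, for each $k$, are omitted by some $r_n$ with $J_n$ of length $2^{-k}$. It contains the range of $h$, so $P(A)=1$, and it is erodible by its definition.

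Conversely, let $Q$ be Borel parametrized and let $A$ be erodible under $P$. Every $x\in A$ lies in sets $A\setminus r$ of arbitrarily small probability, so $P$ has no atoms in $A$. By Fact 5.2 there are universally measurable maps $\theta_n\colon A\to\Theta$ such that the concepts $r_n(x)=q_{\theta_n(x)}$ satisfy
$$x\notin r_n(x),\qquad P(A\setminus r_n(x))<2^{-n}.$$
After deleting a Borel null set from $A$, we may assume that all the maps $\theta_n$ are Borel. Define a Borel function on $A^2$, with values in the discrete space $\mathbb N\cup\{\infty\}$, by
$$N(x,y)=\inf\{k\mid y\in r_n(x)\text{ for all }n\ge k\}.$$
By the Borel–Cantelli lemma and Fubini's theorem, $N$ is finite almost everywhere.

Fact 5.3(1) gives a Cantor set $K_0\subseteq A$ such that $N$ is finite on all pairs of distinct points of $K_0$. The restriction of $N$ to some comeager subset of $K_0^2$ is continuous. Fact 5.3(2) then gives a Cantor set $K\subseteq K_0$ such that $N$ is finite and continuous on $\{(x,y)\in K^2\mid x\ne y\}$.

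Let $C$ be a proper clopen subset of $K$. For each $x\in K\setminus C$, the function $N(x,\cdot)$ is bounded on the compact set $C$. So some concept $r_n(x)$ contains $C$ and omits $x$. Intersecting these concepts over all $x\in K\setminus C$ gives a concept whose intersection with $K$ is exactly $C$. Identify $K$ with $\{0,1\}^{\mathbb N}$ and apply this to the sets $\{z\mid z_i=1\}$. The resulting concepts form an independent sequence. $\square$

### 5.3 Unreachable Sets and Countable Spanning

A countably spanned concept cannot witness an unreachable set. The next lemma gives a converse. Its proof chooses a distribution by Baire category, a method that Preiss and Rataj [PR85] used for families of orthogonal measures.

**Lemma 5.2** *Let $Q$ be a Borel parametrized class of $F_\sigma$ sets with no independent sequence. If no distribution admits an unreachable set, then every concept is countably spanned.*

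**Proof:** Suppose that $q\in Q$ is not countably spanned. In this proof, "hull" means the hull of a finite subset of $q$, and a set is *small* if countably many hulls cover it. We construct a distribution under which $Q$ is not totally bounded, contradicting Fact 5.1.

*Step 1: a space in which all hulls are meager.* Since $q$ is $F_\sigma$ and not small, some closed set $F_0\subseteq q$ is not small. Delete from $F_0$ all its small relatively open subsets, and call the remainder $F$. By second countability, the deleted part is small. Hence $F$ is closed and nonempty, and no nonempty relatively open subset of $F$ is small.

Each point of $q$ lies in its own hull, so $F$ has no isolated points. Each hull meets $F$ in an $F_\sigma$ set with empty relative interior, and is therefore meager in $F$.

Delete from $F$ the boundaries of the members of a countable base of $F$. What remains is a dense $G_\delta$ subset $G$. It is a Polish space without isolated points in which every hull is meager. The traces of the base on $G$ generate a countable algebra $\mathcal A$ of clopen sets. This algebra separates points and generates the Borel sets of $G$. We regard distributions on $G$ as distributions on $X$.

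*Step 2: approximating one clopen set.* Fix $\delta>0$ and $C\in\mathcal A\setminus\{\emptyset,G\}$, and put $D=G\setminus C$. The set
$$W=\{(\alpha,\beta)\in M(C)\times M(D)\mid\text{some }r\in Q\text{ has }\alpha(r)>1-\delta\text{ and }\beta(r)=0\}$$
is analytic, since $Q$ is Borel parametrized.

Fix $\alpha\in M(C)$. This distribution admits no unreachable set and has $\alpha(q)=1$. By Lemma 3.2, some hull $r$ has $\alpha(r)>1-\delta$. The set $r\cap D$ is covered by countably many closed nowhere dense subsets $N_i$ of $D$. Each set
$$\{\beta\in M(D)\mid\beta(N_i)<1/k\}$$
is open, because $N_i$ is closed. It is dense, because it contains all finitely supported distributions on $D\setminus N_i$. Thus $\beta(r)=0$ for comeager many $\beta$. Every vertical section of $W$ is therefore comeager, and so $W$ is comeager.

Since $C$ is clopen, the map
$$\mu\longmapsto\big(\mu(\cdot\mid C),\ \mu(\cdot\mid D),\ \mu(C)\big)$$
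is a homeomorphism from the dense open set $\{\mu\in M(G)\mid0<\mu(C)<1\}$ onto $M(C)\times M(D)\times(0,1)$. If the first two coordinates lie in $W$, with witness $r$, then $\mu(r\triangle C)<\delta$. So for comeager many $\mu\in M(G)$, some concept is within $\delta$ of $C$.

*Step 3: choosing the distribution.* For each $k$, consider the $\mu\in M(G)$ for which $G$ has a finite partition into members of $\mathcal A$ of measure less than $1/k$. These form an open set. It contains every finitely supported distribution whose weights are all below $1/k$. Such distributions are dense, because $G$ has no isolated points. Hence comeager many $\mu$ have no atoms.

By the Baire category theorem, there is an atomless $\mu$ that satisfies the conclusion of Step 2 for every $C\in\mathcal A\setminus\{\emptyset,G\}$ and every rational $\delta>0$. Every Borel set of $\mu$-measure $1/2$ can be approximated by such sets $C$, and hence by concepts. Since $\mu$ is atomless, there are infinitely many sets of measure $1/2$ at pairwise distance $1/2$. So $Q$ is not totally bounded under $\mu$. $\square$

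**Proof of Theorem 5.1:** Clearly (b) implies (a), and Theorem 3.1 shows that (a) implies (c).

Assume (c). By the first part of Lemma 5.1, $Q$ contains no independent sequence. By Fact 5.1 it is learnable under every distribution, and Theorem 4.1 gives (b).

For a Borel parametrized class, Lemma 5.1 shows that (c) and (d) are equivalent. If $q=\bigcup_n\langle t_n\rangle$, then a measurable subset of $q$ that meets every $\langle t_n\rangle$ in a null set is itself null. So (e) implies (d). When the concepts are $F_\sigma$, Lemma 5.2 shows that (d) implies (e). $\square$

### 5.4 Examples

The class $Q_2$ of Example 4.1 contains no independent sequence, since the members of such a sequence are distinct and uncountable. It fails (e) only because $[0,1]$ is not countably spanned.

The next two classes are Borel parametrized classes of closed sets. Both have infinite VC-dimension and finite testing dimension, so they lie in the range left open in [Rom97].

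**Example 5.1** *On $X=[0,1]\cup\{2\}$, class $Q_5$ consists of $X$ and the finite subsets of $[0,1]$.*

Again there is no independent sequence, and now $X=\langle\{2\}\rangle$. By Theorem 5.1, $Q_5$ is generically testable under every distribution. Under the uniform distribution on $[0,1]$, however, a finite random sample is almost surely not an $\epsilon$-test set for $X$ for any $\epsilon<1$. The test sets in Theorem 5.1 therefore cannot always be obtained by sampling.

**Example 5.2** *Let $X=\{0,1\}^{\mathbb N}$, viewed as the subsets of $\mathbb N$. Class $Q_6$ consists of the monotone conjunctions $q_S=\{T\mid T\supseteq S\}$ for $S\subseteq\mathbb N$.*

**Proposition 5.1** *Under every distribution, every concept of $Q_6$ has an $\epsilon$-test set for every $\epsilon>0$. Under the uniform distribution, $Q_6$ is testable but not learnable. Under some other distribution, it is untestable.*

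**Proof:** Let $S_k$ consist of the first $k$ elements of $S$, or all of $S$ if it has fewer. Test $q_S$ with the positive point $S$ and the negative points $\mathbb N\setminus\{n\}$ for $n\in S_k$. A consistent concept lies between $q_S$ and $q_{S_k}$. The sets $q_{S_k}$ decrease to $q_S$, which proves the first claim.

Under the uniform distribution, these at most $k+1$ points give error at most $2^{-k}$ for every $S$, so the class is testable. It is not learnable, because the concepts $q_{\{n\}}$ are at pairwise distance $1/2$.

Those concepts also form an independent sequence, so the last claim follows from Theorem 5.1. $\square$

Since $q_S=\langle\{S\}\rangle$, the class $Q_6$ fails only the first half of (e). Together with $Q_2$, it shows that both halves are needed. It also shows that the size bound $m(s_q,\epsilon)$ in Romanik's definition is essential to Theorem 5.1.

## 6 Conclusion and Open Problems

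We have strengthened Romanik's untestability theorem for intersection-closed classes to a characterization in three settings: all distributions at once, a fixed distribution under which the class is learnable, and an arbitrary fixed distribution when the class is closed under finite unions. In each setting, testability coincides with generic testability and so implies learnability. Both implications fail for general classes under a fixed distribution [Rom97, Theorems 4.3 and 5.3].

We have not solved her characterization problem for arbitrary classes. Even among intersection-closed classes, one case remains for a fixed distribution, namely classes that are neither learnable nor closed under finite unions. Examples 4.3 and 5.2 show that such a class may be testable or untestable when both obstructions are absent. We also do not know whether the $F_\sigma$ hypothesis can be removed from condition (e). Finally, it would be useful to know when the generic test sets of Theorem 4.1 can be computed.
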